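\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\FM}{\mathcal{F}_M}
\newcommand{\tran}{^{\mathsf{T}}}

\title{A short proof of convergence for\\ Koopman-informed recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman-informed recurrent neural network lifts the state of a dynamical system through a layer of $\tanh$ neurons, each built from a pair of states, and advances the lifted state with a matrix fitted by least squares. Bolager et al.\ showed that, in the limit of infinite data, such networks predict any square-integrable observable to any accuracy over any finite horizon. Their proof combines a universal approximation theorem for sampled networks with the convergence theory of extended dynamic mode decomposition. We give a proof of about one page that assumes neither. Sliding a pair of states along its own direction changes only the bias of a neuron, and the addition formula for $\tanh$ then gives density through a geometric series. A one-line recursion bounds the prediction error. The argument needs neither the zero-set hypothesis on the neurons nor the reach hypothesis on the state space.
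\end{abstract}

\section{Introduction}
The Koopman operator represents a nonlinear dynamical system as a linear map on functions of the state. Extended dynamic mode decomposition (EDMD) estimates this map from snapshots, on the span of a finite dictionary \citep{williams}. \citet{kirnn} take as the dictionary a hidden layer whose neurons are built from pairs of states, as in \citet{swim}, and obtain a recurrent network that is trained without gradients. Their main theorem says that one nonlinear lift of the initial state, followed by purely linear steps, suffices for accurate prediction over a finite horizon.

In this note we prove that theorem directly, with the same restriction on the weights. Apart from basic linear algebra and integration, we use only Weierstrass' theorem on an interval, uniqueness of the Fourier transform, and the law of large numbers. There are two simplifications. First, the pairs inside a single small ball already realize every direction of the weight together with an interval of biases, and one identity for $\tanh$ shows that this is enough for density. Second, the dictionary has to approximate only the finitely many functions $f,f\circ F,\dots,f\circ F^T$, where $f$ is the observable, $F$ the dynamics, and $T$ the horizon. We therefore work with one finite layer from start to finish.

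Our density argument has several predecessors. Testing against a function orthogonal to all neurons and concluding with the Fourier transform is the method of \citet{cybenko} and \citet{hornik}. The use of analyticity to restrict the parameters goes back to \citet{stinchcombe}; see also \citet[Section~3]{pinkus}. Closest to our lemma is the work of \citet{li}, who use the rational structure of $\tanh$ to prove sharp Sobolev rates with unit weights and biases in a bounded interval. They need interpolation estimates and a lifting theorem for ridge functions, whereas density alone takes a few lines. For neurons built from pairs of points, density was first proved by \citet{swim}. We claim only a short derivation of it.

On the Koopman side, the identification of the large-data limit of EDMD as a projection is due to \citet{williams} and \citet{klus}, and we repeat their calculation. Convergence over a finite horizon for an orthonormal dictionary is Theorem~5 of \citet{korda}. Our recursion is a quantitative form of their induction, and is the usual consistency and stability argument of numerical analysis. \citet{llamazares} have already shown that convergence of EDMD requires neither orthonormality nor invertible empirical Gram matrices. The recent continuous-time analogue of the theorem by \citet{cukarska} builds on their results and on \citet{swim}.

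Section~\ref{sec:framework} fixes the setting, states the theorem, and compares the proofs. Section~\ref{sec:conclusion} discusses limitations. The complete proof is in Appendices~\ref{sec:density} and~\ref{sec:proof}, and Appendix~\ref{sec:extensions} records two by-products.

\section{Mathematical framework}\label{sec:framework}
Let $\cH\subset\R^d$ be a state space with a Borel measure $\mu$, and let $F\colon\cH\to\cH$ be measurable. The data are the matrices $H=[h_1,\dots,h_N]$ and $H'=[F(h_1),\dots,F(h_N)]$. We write $L^2$ for the real space $L^2(\cH,\mu)$, and $L^2_m$ for its $\R^m$-valued version. In both, $\|g\|^2=\int_\cH|g|^2\,d\mu$, where $|\cdot|$ is the Euclidean norm. A bounded operator on $L^2$ acts on $L^2_m$ componentwise, with the same norm, and commutes with multiplication by constant matrices.

\subsection{Sampled hidden layers}
Fix real constants $s_1\neq0$ and $s_2$. We use the neurons of \citet{kirnn}.

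\begin{definition}\label{def:neuron}
The \emph{sampled neuron} of two distinct points $x,y\in\cH$ is
\[
\psi_{x,y}(h)=\tanh\left(s_1\frac{\langle y-x,\,h-x\rangle}{|y-x|^2}+s_2\right).
\]
A \emph{sampled hidden layer} is a column $\FM=(\psi_{x_1,y_1},\dots,\psi_{x_M,y_M})\tran$ of $M\ge1$ such neurons.
\end{definition}

Each of these neurons has the form $\tanh(\langle w,h\rangle+b)$. An existence theorem for sampled layers thus implies the one for unrestricted weights and biases.

\subsection{Approximating the Koopman operator}
The Koopman operator is $\cK g=g\circ F$. Its EDMD approximation for the layer $\FM$ is the matrix
\[
K_N=\FM(H')\,\FM(H)^+\in\R^{M\times M},
\]
where $\FM$ is applied to each column and $^+$ denotes the Moore--Penrose inverse. Given a readout matrix $C$, the output predicted $t$ steps after the state $h$ is $CK_N^t\FM(h)$.

\subsection{Convergence over a finite horizon}

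\begin{assumption}\label{ass:main}
The system and the data satisfy the following.
\begin{enumerate}
\item $\cH$ is compact and contains a ball of positive radius, and $\mu$ is a probability measure.
\item $\cK$ is a bounded operator on $L^2$.
\item The states $h_1,h_2,\dots$ are independent with law $\mu$. Alternatively, $\mu$ is invariant and ergodic for $F$, and they form a trajectory with $h_1\sim\mu$.
\end{enumerate}
\end{assumption}

This includes the setting of \citet{kirnn}. Their state space is a closed neighborhood, of positive radius, of a nonempty compact set with positive reach, so it is compact and contains a ball. Their measure is finite on $\cH$, and normalizing it only rescales $\epsilon$ below. The third item spells out the sampling model that they inherit from \citet[Section~4]{korda}. They also assume that every nontrivial linear combination of the neurons has a $\mu$-null zero set, which we do not need.

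\begin{theorem}[{cf.\ \citealp[Section~2.4]{kirnn}}]\label{thm:main}
Suppose Assumption~\ref{ass:main} holds, and let $f\in L^2_m$, $\epsilon>0$, and $T\in\mathbb N$. There are a sampled hidden layer $\FM$ and a matrix $C\in\R^{m\times M}$ such that, almost surely, for all $t=1,\dots,T$, the following limit exists and satisfies
\[
\lim_{N\to\infty}\int_\cH\bigl|CK_N^t\FM-f\circ F^t\bigr|^2\,d\mu<\epsilon .
\]
\end{theorem}

\noindent\emph{Outline.} The proof in Appendix~\ref{sec:theory} goes as follows.
\begin{itemize}
\item By Lemma~\ref{lem:density}, finitely many sampled neurons span a space $V$ that nearly contains $f,\cK f,\dots,\cK^Tf$.
\item As $N\to\infty$, one step of the network becomes $P\cK$, where $P$ is the orthogonal projection onto $V$.
\item Step $t$ multiplies the error by at most $\|\cK\|$ and adds at most the distance from $\cK^tf$ to $V$.
\end{itemize}

The choice $f(h)=h$, which is square-integrable because $\cH$ is bounded, gives prediction of the state itself.

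For comparison, the original proof starts from the uniform approximation theorem for sampled networks \citep{swim}. It passes to $L^2$, extracts a countable complete family of neurons, and orthonormalizes this family. It then shows that EDMD predictions are unchanged by orthonormalization, and applies the operator convergence theory of \citet{korda}. The zero-set hypothesis of that theory is checked with a theorem on analytic functions. Using \citet{llamazares} would remove the orthonormalization and the zero sets, but would still leave an approximation theorem and an EDMD convergence theorem as inputs. In our proof, the identities \eqref{eq:series} and \eqref{eq:recursion} take the place of these two inputs, and no lemmas are needed to connect them.

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence theorem for Koopman-informed recurrent networks from the addition formula for $\tanh$, the normal equations, and the triangle inequality. The same argument covers randomly drawn layers and, given a known density theorem, ReLU layers. Both extensions were raised by \citet{kirnn} and are treated in Appendix~\ref{sec:extensions}.

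Like the original, the result gives no rate in $M$ or $N$, and it concerns uncontrolled systems whose state is lifted only once. We do not treat networks that return to the state space after every step, or layers whose pairs are drawn from the snapshots used to fit $K_N$.

\appendix
\section*{Appendix}
\section{Theory}\label{sec:theory}
Assumption~\ref{ass:main} is in force throughout. We use three classical facts.
\begin{itemize}
\item A continuous function on a compact interval is a uniform limit of polynomials (Weierstrass).
\item A finite signed Borel measure on $\R^d$ whose Fourier transform vanishes identically is zero.
\item For each bounded measurable $\phi$, almost surely $\frac1N\sum_{n=1}^N\phi(h_n)\to\int\phi\,d\mu$. This is the strong law of large numbers or, for trajectory data, Birkhoff's ergodic theorem.
\end{itemize}

\subsection{Density of sampled neurons}\label{sec:density}

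\begin{lemma}\label{lem:density}
For any ball $B\subseteq\cH$ of positive radius, the neurons $\psi_{x,y}$ with distinct $x,y\in B$ span a dense subspace of $L^2$.
\end{lemma}

\begin{proof}
Let $g\in L^2\subseteq L^1$ be orthogonal to all these neurons. We show that $g=0$. Let $B$ have center $p$ and radius $2r$, fix a unit vector $u$, and put
\[
z(h)=\frac{s_1}{r}\langle u,h-p\rangle+s_2,\qquad \theta=\tanh z .
\]
For $|\tau|<1$, the points $x=p-\tau ru$ and $y=x+ru$ lie in $B$, and $\psi_{x,y}=\tanh(z+s_1\tau)$. With $a=\tanh(s_1\tau)$, the addition formula gives
\begin{equation}\label{eq:series}
\tanh(z+s_1\tau)-\tanh z=\frac{a(1-\theta^2)}{1+a\theta}=\sum_{k=0}^\infty(-1)^ka^{k+1}\,\theta^k(1-\theta^2).
\end{equation}
The series converges uniformly on $\cH$, and the left side is orthogonal to $g$. Integrating against $g$ therefore yields a power series in $a$ that vanishes on an interval around $0$. All its coefficients are zero, so
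\[
\int_\cH q(\theta)\,(1-\theta^2)\,g\,d\mu=0
\]
for every polynomial $q$. Since $\theta(\cH)$ is a compact subset of $(-1,1)$, Weierstrass' theorem extends this to every continuous $q\colon(-1,1)\to\mathbb C$. Taking $q(s)=e^{i\lambda\operatorname{artanh}s}/(1-s^2)$ gives $\int e^{i\lambda z}g\,d\mu=0$ for all $\lambda\in\R$. Thus the Fourier transform of the measure $g\,d\mu$ vanishes on the line $\R u$. As $u$ was arbitrary, $g=0$.
\end{proof}

\subsection{Finite-horizon prediction}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f_t=f\circ F^t=\cK^tf$ and $L=\|\cK\|$, and define $\delta>0$ by $\delta(1+L+\dots+L^T)=\sqrt\epsilon$. By Lemma~\ref{lem:density}, finitely many sampled neurons span a nonzero subspace $V\subseteq L^2$ whose orthogonal projection $P$ satisfies
\begin{equation}\label{eq:delta}
\|f_t-Pf_t\|<\delta,\qquad t=0,\dots,T.
\end{equation}
Let $\FM$ be a basis of $V$ selected from these neurons, and choose $C$ with $C\FM=Pf$.

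The neurons are bounded, so almost surely
\[
G_N:=\tfrac1N\FM(H)\FM(H)\tran\to G:=\int\FM\FM\tran\,d\mu,\qquad
A_N:=\tfrac1N\FM(H')\FM(H)\tran\to A:=\int(\cK\FM)\FM\tran\,d\mu .
\]
The matrix $G$ is invertible, being the Gram matrix of a basis. Hence $G_N$ is invertible for large $N$, and then $K_N=A_NG_N^{-1}\to K:=AG^{-1}$. The limit in the theorem therefore exists and equals $\|f_t-v_t\|^2$, where $v_t=CK^t\FM$.

The equation $KG=A$ says that each component of $\cK\FM-K\FM$ is orthogonal to $V$, that is, $K\FM=P\cK\FM$. Multiplying by $CK^{t-1}$ gives $v_t=P\cK v_{t-1}$, and so
\begin{equation}\label{eq:recursion}
f_t-v_t=(f_t-Pf_t)+P\cK(f_{t-1}-v_{t-1}).
\end{equation}
Since $v_0=Pf_0$ and $\|P\cK\|\le L$, induction and \eqref{eq:delta} give $\|f_t-v_t\|<\delta(1+L+\dots+L^t)\le\sqrt\epsilon$ for all $t\le T$.
\end{proof}

\subsection{Random layers and other activations}\label{sec:extensions}
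Nothing in this section is needed for Theorem~\ref{thm:main}. The first result adds the standard support argument for random features; see, for example, \citet{darges}.

\begin{corollary}
Draw pairs of distinct points $(x_j,y_j)\in\cH^2$, $j\ge1$, independently of each other and of the data, from a distribution whose support contains $B\times B$ for some ball $B\subseteq\cH$ of positive radius. Let $\FM$ consist of the first $M$ neurons, let $f\in L^2_m$, and let $C_M$ minimize $\|C\FM-f\|$. Then almost surely, for every $t\ge1$,
\[
\lim_{M\to\infty}\lim_{N\to\infty}\|C_MK_N^t\FM-f\circ F^t\|=0 .
\]
\end{corollary}

\begin{proof}
Almost surely, the sequence of pairs enters every rational open box that meets $B\times B$, so its closure contains $B\times B$. Fix such a sequence. The map $(x,y)\mapsto\psi_{x,y}\in L^2$ is continuous off the diagonal. By Lemma~\ref{lem:density}, the spans of the layers $\FM$ therefore increase to a dense subspace. For any $\epsilon$ and $T$, condition \eqref{eq:delta} then holds for all large $M$, and the proof of Theorem~\ref{thm:main} applies to a basis $\Phi$ selected from $\FM$.

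It remains to see that redundant neurons do not change the prediction. Write $\FM=R\Phi$ in $L^2_M$, where $R$ has full column rank. Then also $\cK\FM=R\,\cK\Phi$, and almost surely both identities hold at every $h_n$. For large $N$ the matrix $\Phi(H)$ has full row rank, so $(R\Phi(H))^+=\Phi(H)^+R^+$. Hence $K_N=R\widetilde K_NR^+$, where $\widetilde K_N$ is the EDMD matrix of $\Phi$. Since $R^+R=I$, we get $C_MK_N^t\FM=(C_MR)\widetilde K_N^t\Phi$, and $(C_MR)\Phi=Pf$ as required.
\end{proof}

\begin{remark}
Appendix~\ref{sec:proof} uses only that the neurons are bounded on $\cH$ and have dense span in $L^2$. Density in $C(\cH)$ is sufficient for the latter. With unrestricted weights and biases, it holds for every continuous nonpolynomial activation \citep{leshno}, and so Theorem~\ref{thm:main} extends to such layers.

For sampled ReLU neurons with $s_1=1$ and $s_2=0$, \citet[Theorem~1]{swim} show that the neurons and the constants together span a dense subspace of $C(\cH)$, on the state spaces used by \citet{kirnn}. The constants are redundant. With $p$, $r$, and $u$ as in Lemma~\ref{lem:density}, the ReLU neurons satisfy $\psi_{x,x+ru}(h)-\psi_{x,x-ru}(h)=\langle u,h-x\rangle/r$, and the cases $x=p$ and $x=p+ru/2$ differ by $1/2$. On these state spaces, Theorem~\ref{thm:main} therefore holds for sampled ReLU layers as well.
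\end{remark}

\end{document}
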